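# A Short Proof of the Oracle Inequality for Modulation Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beran and Dümbgen showed that the diagonal shrinker with least estimated risk in a given class performs almost as well as the best member of that class. The error is governed by a uniform entropy integral. We prove their inequality from first principles, with explicit constants. The loss and the residual sum of squares are two instances of one squared norm, and subtracting an independent copy turns that squared norm into a conditionally Gaussian process. A recursion over nets completes the argument. For very small classes, the original bound on the estimated risks needs an additional term, which we supply and show to be necessary.

*AMS 2020 subject classifications.* Primary 62H12; secondary 60G15.

*Key words and phrases.* Decoupling, Gaussian width, oracle inequality, shrinkage, unbiased risk estimation, uniform entropy.

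## 1 Introduction

Let $T=\{1,\dots,n\}$, and suppose that we observe $X\sim\mathcal N_T(\xi,\sigma^2I)$, with $\xi\in\mathbf R^T$ and $\sigma>0$ unknown. An estimator $\widehat\sigma^2$ of $\sigma^2$ is also given, and it may depend on $X$ in any way. Operations on functions $g\in\mathbf R^T$ are pointwise, and

$$\mathrm{ave}(g):=n^{-1}\sum_{t\in T}g(t),\qquad \|g\|^2:=\mathrm{ave}(g^2).$$

For $f\in[0,1]^T$, the linear estimator $fX$ has loss and risk

$$L(f):=\|fX-\xi\|^2,\qquad R(f):=\mathbb E\,L(f)=\sigma^2\|f\|^2+\|(1-f)\xi\|^2 .$$

A modulation estimator $\widehat fX$ is obtained by minimizing an estimate of $R$ over a class $\mathcal F\subset[0,1]^T$. Its accuracy is measured in terms of

$$\Delta:=\frac{\sigma^2+\sigma\|\xi\|}{\sqrt n},\qquad v:=\mathbb E\,|\widehat\sigma^2-\sigma^2|$$

and an entropy integral $J(\mathcal F)$. The main result of Beran and Dümbgen (1998), their Theorem 2.1, is the inequality

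$$\mathbb E\,\Big|G-\min_{\mathcal F}R\Big|\;\le\;C\,\big(J(\mathcal F)\Delta+v\big). \tag{1.1}$$

Here $C$ is universal, and $G$ is the loss of $\widehat fX$, the smallest loss in the class, or an estimated risk of $\widehat fX$. From (1.1) they deduce that modulation estimators attain Pinsker's (1980) minimax bounds.

The proof given here rests on two observations. First, the loss and the residual sum of squares both have the form $\|hX-\eta\|^2$, with $(h,\eta)=(f,\xi)$ and $(h,\eta)=(1-f,0)$ respectively. Second, for an independent copy $X'$ of $X$,

$$\|hX-\eta\|^2-\|hX'-\eta\|^2\;=\;\mathrm{ave}\Big((X-X')\big[h^2(X+X')-2h\eta\big]\Big). \tag{1.2}$$

Since $X-X'$ is independent of $X+X'$, the right side is a centered Gaussian process given $X+X'$, and its coefficients are Lipschitz in $h$. Thus a single Gaussian maximum controls everything.

Section 2 states the theorem and relates the proof to earlier work. Section 3 contains the proof, which quotes no maximal inequality or other result from empirical process theory.

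## 2 Modulation estimators

Two estimates of $R(f)$ are considered:

$$\widehat R_C(f):=\|(1-f)X\|^2+\widehat\sigma^2\,\mathrm{ave}(2f-1),\qquad \widehat R_B(f):=\max\big\{\widehat\sigma^2\|f\|^2,\ \widehat R_C(f)\big\}.$$

The first equals $\mathrm{ave}[f^2\widehat\sigma^2+(1-f)^2(X^2-\widehat\sigma^2)]$ and goes back to Mallows (1973) and Stein (1981). The second truncates the estimated squared bias at zero. The risk itself can be written in the same form as $\widehat R_C$:

$$R(f)=\mathbb E\,\|(1-f)X\|^2+\sigma^2\,\mathrm{ave}(2f-1). \tag{2.1}$$

REMARK A. The only earlier proof of (1.1) for general classes that we know is the original one. It expands the loss and the risk estimates in a chi-squared process and a Gaussian process, indexes both by the product class $\{fg:f,g\in\mathcal F\}$, and bounds the covering numbers of that class. Each process is then handled by a quoted maximal inequality for sums of independent processes. That inequality in turn requires symmetrization by random signs, a sub-Gaussian bound for sign sums, and the chaining lemma of Pisier (1983).

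Identity (1.2) removes the expansion, the product class, the random signs and the general maximal inequality. What remains of chaining is the recursion (3.2) below.

The tools themselves are classical. Passing to $X\pm X'$ is the usual way to decouple a Gaussian quadratic form; see Ledoux and Talagrand (1991, Section 3.2). Krahmer, Mendelson and Rauhut (2014) combine decoupling with chaining for suprema of squared norms. Lemma 3.1 is a form of Dudley's (1967) bound, and its proof is the standard one with successive nets. Absorbing random weights into the measure that defines the covering numbers follows Pollard (1990) and Beran and Dümbgen. The contribution here is the direct reduction of the whole theorem to (1.2), together with the treatment of small classes.

REMARK B. Other oracle inequalities of this kind assume different structure. Kneip (1994) and Bellec and Yang (2019) obtain smaller remainders for ordered smoothers, the latter by aggregation and again with separate Gaussian and quadratic processes. Bellec and Zhang (2021) and Cauchois, Ali and Duchi (2021) treat finite families. Ghosh et al. (2025) derive fast rates by localization. Barnhard (2026) treats parametric families of nonlinear rules and notes that an error common to all candidates cancels from the regret. We use that cancellation as well.

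For a probability measure $Q$ on $T$, put $d_Q(f,g):=(\int(f-g)^2\,dQ)^{1/2}$. A *$u$-net* of $\mathcal F$ for $d_Q$ is a subset of $\mathcal F$ that comes within distance $u$ of every member of $\mathcal F$. Let $N(u,\mathcal F)$ be the least integer such that, for every $Q$, there is a $u$-net with at most that many points. The entropy integral is

$$J(\mathcal F):=\int_0^1\sqrt{\log N(u,\mathcal F)}\,du .$$

**THEOREM 2.1** *Suppose that $\mathcal F\subset[0,1]^T$ is closed and $0\in\mathcal F$. Let $\widetilde f$ minimize $R$ over $\mathcal F$, and let $\widehat f$ be a measurable minimizer over $\mathcal F$ of $\widehat R_C$ or of $\widehat R_B$. For $G=L(\widehat f)$ and for $G=\min_{\mathcal F}L$,*

$$\mathbb E\,|G-R(\widetilde f)|\;\le\;300\,J(\mathcal F)\,\Delta+3v. \tag{2.2}$$

*Hence the same bound holds for $|\mathbb E\,L(\widehat f)-R(\widetilde f)|$. For $G=\widehat R_C(\widehat f)$ and for $G=\widehat R_B(\widehat f)$,*

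$$\mathbb E\,|G-R(\widetilde f)|\;\le\;\big(300\,J(\mathcal F)+2\big)\Delta+3v. \tag{2.3}$$

*If $1\in\mathcal F$, then $J(\mathcal F)\ge1/3$, so that (1.1) holds for all four choices of $G$ with $C=306$.*

The standing assumption of Beran and Dümbgen includes $1\in\mathcal F$, and their Lemma 6.3 uses it. Their theorem, however, is stated with $0\in\mathcal F$ alone and without the term $2\Delta$ in (2.3). In that form it fails for the two risk estimates. Indeed, if $\mathcal F=\{0\}$ and $\widehat\sigma=\sigma$, then the right side of (1.1) vanishes, while $\widehat R_C(0)=\|X\|^2-\sigma^2$ and its positive part $\widehat R_B(0)$ are not constant. The obstruction extends to all small classes.

**PROPOSITION 2.2** *In the setting of Theorem 2.1, let $\widehat\sigma=\sigma=\|\xi\|$. Then*

$$\mathbb E\,|\widehat R_C(\widehat f)-R(\widetilde f)|\;\ge\;\big(3/4-300\,J(\mathcal F)\big)\Delta .$$

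So if (1.1) holds for a class $\mathcal F$, for all four $G$ and all parameter values, then $(C+300)J(\mathcal F)\ge3/4$. For any such class, Theorem 2.1 yields (1.1) with constant at most $3C+1100$. The term $2\Delta$ therefore costs nothing in strength.

The proof also shows that entropy can be replaced by Gaussian width. With $Z\sim\mathcal N_T(0,I)$, let

$$\Gamma(\mathcal F):=\sup_Q\ \mathbb E\max_{f\in\mathcal F}\sum_{t\in T}Q\{t\}^{1/2}f(t)Z(t).$$

This quantity is unchanged by taking convex hulls, and it is at most $4\sqrt2\,J(\mathcal F)$ by Lemma 3.1.

**COROLLARY 2.3** *Inequalities (2.2) and (2.3) remain true with $\Gamma(\mathcal F)$ in place of $J(\mathcal F)$.*

EXAMPLE (Monotone shrinkage). Let $\mathcal F$ consist of the nonincreasing functions in $[0,1]^T$. The maximum defining $\Gamma(\mathcal F)$ is attained at some indicator $1\{t\le k\}$, $0\le k\le n$. The corresponding partial sums are distributed as the values of a Brownian motion at times in $[0,1]$. Hence $\Gamma(\mathcal F)\le\sqrt{2/\pi}$, and no covering numbers need to be computed.

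## 3 Proofs

### 3.1 Auxiliary results

In this subsection $\mathcal H$ is a nonempty closed subset of $[0,1]^T$, and $Z\sim\mathcal N_T(0,I)$.

**LEMMA 3.1** *Let $w\ne0$ and $b_h$, $h\in\mathcal H$, be fixed elements of $\mathbf R^T$ such that $\|b_g-b_h\|\le\|w(g-h)\|$ for all $g,h\in\mathcal H$. Then*

$$\mathbb E\max_{h\in\mathcal H}\mathrm{ave}(Zb_h)\;\le\;4\sqrt2\,J(\mathcal H)\,\|w\|/\sqrt n .$$

**Proof.** If $Y_1,\dots,Y_N$ are centered normal variables with variances at most $s^2$, then $\exp(\lambda\,\mathbb E\max_iY_i)\le\sum_i\mathbb E\,e^{\lambda Y_i}\le Ne^{\lambda^2s^2/2}$ for all $\lambda>0$. Optimizing over $\lambda$ gives

$$\mathbb E\max_iY_i\le s\sqrt{2\log N}. \tag{3.1}$$

Put $Y(h):=\mathrm{ave}(Zb_h)$ and $\kappa:=\|w\|/\sqrt n$, and take $Q$ proportional to $w^2$. Then $Y(g)-Y(h)$ has standard deviation at most $\kappa\,d_Q(g,h)$. Let $m_k$ be the expected maximum of $Y$ over a smallest $2^{-k}$-net for $d_Q$. The net for $k=0$ is a single point, so $m_0=0$. Compare each point of the $k$th net with a nearest point of the preceding net, and apply (3.1) to the differences:

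$$m_k-m_{k-1}\;\le\;2^{1-k}\kappa\sqrt{2\log N(2^{-k},\mathcal H)}\;\le\;4\sqrt2\,\kappa\int_{2^{-k-1}}^{2^{-k}}\sqrt{\log N(u,\mathcal H)}\,du. \tag{3.2}$$

Summation gives $m_k\le4\sqrt2\,\kappa J(\mathcal H)$. By the Cauchy–Schwarz inequality, $\mathbb E\max_{\mathcal H}Y\le m_k+2^{-k}\|w\|\,\mathbb E\|Z\|$. Let $k\to\infty$. □

**LEMMA 3.2** *Fix $\eta\in\mathbf R^T$ with $\|\eta\|\le\|\xi\|$, and let $D_\eta(h):=\|hX-\eta\|^2-\mathbb E\,\|hX-\eta\|^2$. Then*

$$\mathbb E\max_{g,h\in\mathcal H}|D_\eta(g)-D_\eta(h)|\;\le\;96\,J(\mathcal H)\,\Delta .$$

**Proof.** Let $X'$ be an independent copy of $X$. The vectors $S:=X+X'$ and $Z:=(X-X')/(\sqrt2\sigma)$ are jointly Gaussian and uncorrelated, hence independent. Put $b_h:=h^2S-2h\eta$. Then

$$|b_g-b_h|=|g-h|\,\big|(g+h)S-2\eta\big|\le w\,|g-h|,\qquad\text{where } w:=2|S|+2|\eta| .$$

Almost surely $w\neq0$, and $\mathbb E\|w\|\le2(2\|\xi\|+\sqrt2\sigma)+2\|\xi\|\le6(\sigma+\|\xi\|)$.

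By (1.2), $D_\eta(h)=\sqrt2\sigma\,\mathbb E[\mathrm{ave}(Zb_h)\mid X]$. Apply Jensen's inequality, and then Lemma 3.1 conditionally on $S$. For either sign,

$$\mathbb E\max_{h\in\mathcal H}\big[\pm D_\eta(h)\big]\;\le\;\sqrt2\sigma\,\mathbb E\max_{h\in\mathcal H}\mathrm{ave}(\pm Zb_h)\;\le\;8\sigma J(\mathcal H)\,\mathbb E\|w\|/\sqrt n\;\le\;48\,J(\mathcal H)\Delta .$$

Adding the two bounds proves the lemma. □

### 3.2 Proofs for Section 2

**Proof of Theorem 2.1.** Write $J:=J(\mathcal F)=J(1-\mathcal F)$ and $c:=D_0(1)=\|X\|^2-\mathbb E\|X\|^2$, and let

$$\epsilon_1:=\max_{f\in\mathcal F}|L(f)-R(f)|,\qquad \epsilon_2:=\max_{f\in\mathcal F}|D_0(1-f)-c|+|\widehat\sigma^2-\sigma^2| .$$

Note that $L-R=D_\xi$ vanishes at $0\in\mathcal F$, and that $\mathbb E\,c^2=(2\sigma^4+4\sigma^2\|\xi\|^2)/n$. Together with Lemma 3.2 for $(\mathcal H,\eta)=(\mathcal F,\xi)$ and $(1-\mathcal F,0)$, this gives

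$$\mathbb E\,\epsilon_1\le96J\Delta,\qquad \mathbb E\,\epsilon_2\le96J\Delta+v,\qquad \mathbb E|c|\le2\Delta. \tag{3.3}$$

By (2.1), $\widehat R_C$ is within $\epsilon_2$ of $R+c$ on $\mathcal F$. Hence $\widehat R_B(f)$ is within $\epsilon_2$ of $\max\{\sigma^2\|f\|^2,R(f)+c\}$. With $B(f):=\|(1-f)\xi\|^2$, both statements read

$$\big|\widehat R(f)-R(f)-c-[\gamma-B(f)]^+\big|\le\epsilon_2\qquad(f\in\mathcal F), \tag{3.4}$$

where $\gamma:=0$ for $\widehat R=\widehat R_C$ and $\gamma:=\max\{-c,0\}$ for $\widehat R=\widehat R_B$. In particular, $|\widehat R-R|\le\epsilon_2+|c|$ in both cases. In terms of the regret $r:=R(\widehat f)-R(\widetilde f)\ge0$, we therefore have

$$\begin{aligned}
|\min\nolimits_{\mathcal F}L-R(\widetilde f)|&\le\epsilon_1,\\
|L(\widehat f)-R(\widetilde f)|&\le\epsilon_1+r,\\
|\widehat R(\widehat f)-R(\widetilde f)|&\le\epsilon_2+|c|+r.
\end{aligned} \tag{3.5}$$

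The last line holds for both risk estimates, whichever of them $\widehat f$ minimizes.

It remains to bound $r$. Let $\delta$ be the largest value taken by any member of $\mathcal F$. Taking $Q$ to be a point mass where this value is attained, and using $0\in\mathcal F$, we see that $N(u,\mathcal F)\ge2$ for $u<\delta/2$. Thus

$$J\ge\tfrac12\delta\sqrt{\log2}\ge\delta/3. \tag{3.6}$$

Also $B(\widetilde f)\ge(1-\delta)^2\|\xi\|^2\ge(1-\delta)^2B(\widehat f)$. Now apply (3.4) at $\widehat f$ and $\widetilde f$ to the criterion that $\widehat f$ minimizes. The constant $c$ cancels, and since $[\gamma-B]^+=\gamma-\min\{\gamma,B\}$,

$$\begin{aligned}
r&\le2\epsilon_2+\min\{\gamma,B(\widehat f)\}-\min\{\gamma,B(\widetilde f)\}\\
&\le2\epsilon_2+[1-(1-\delta)^2]\min\{\gamma,B(\widehat f)\}\;\le\;2\epsilon_2+2\delta|c| .
\end{aligned}$$

By (3.3) and (3.6), $\mathbb E\,r\le204J\Delta+2v$. Taking expectations in (3.5) yields (2.2) and (2.3). The final assertion follows from (3.6) with $\delta=1$. □

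The two remaining proofs concern the supplements and are not needed for Theorem 2.1.

**Proof of Proposition 2.2.** By (3.4), $|\widehat R_C(\widehat f)-R(\widetilde f)-c|\le\epsilon_2+r$. As $v=0$, the right side has mean at most $300J\Delta$. Next,

$$c=2\,\mathrm{ave}[\xi(X-\xi)]+\big(\|X-\xi\|^2-\sigma^2\big)$$

is the sum of an odd and an even function of the symmetric vector $X-\xi$. Consequently

$$\mathbb E|c|\ge2\,\mathbb E\,\big|\mathrm{ave}[\xi(X-\xi)]\big|=\sqrt{2/\pi}\,\Delta\ge3\Delta/4,$$

where the equality uses $\|\xi\|=\sigma$. The triangle inequality gives the claim. □

**Proof of Corollary 2.3.** We use the Sudakov–Fernique inequality (Vershynin 2018, Theorem 7.2.11). If $Y$ and $Y'$ are centered Gaussian processes with continuous paths on a compact metric space, and $\mathbb E[Y(g)-Y(h)]^2\le\mathbb E[Y'(g)-Y'(h)]^2$ for all $g,h$, then $\mathbb E\max Y\le\mathbb E\max Y'$. In the setting of Lemma 3.1 this gives

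$$\mathbb E\max_{h\in\mathcal H}\mathrm{ave}(Zb_h)\le\mathbb E\max_{h\in\mathcal H}\mathrm{ave}(Z|w|h)\le\Gamma(\mathcal H)\,\|w\|/\sqrt n .$$

Hence both lemmas hold with $\Gamma$ in place of $J$. The proof of Theorem 2.1 used only two further properties of $J$, and $\Gamma$ shares them. First, $\Gamma(1-\mathcal F)=\Gamma(\mathcal F)$ because $Z$ is centered and symmetric. Second, the point mass used for (3.6) gives $\Gamma(\mathcal F)\ge\delta/\sqrt{2\pi}\ge\delta/3$. □

## References

Barnhard, H. (2026). Assumption-lean shrinkage and model averaging for spatial parameters. arXiv:2606.12324.

Bellec, P.C. and D. Yang (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

Bellec, P.C. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**, 1864–1903.

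Beran, R. and L. Dümbgen (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26**, 1826–1856. Statements and numbering are cited from the preprint *Modulation Estimators and Confidence Sets*, revised August 1997.

Cauchois, M., A. Ali and J. Duchi (2021). A comment and erratum on "Excess optimism: How biased is the apparent error of an estimator tuned by SURE?" arXiv:2112.14353.

Dudley, R.M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* **1**, 290–330.

Ghosh, S., N. Ignatiadis, F. Koehler and A. Lee (2025). Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22**, 835–866.

Krahmer, F., S. Mendelson and H. Rauhut (2014). Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.* **67**, 1877–1904.

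Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces.* Springer, Berlin.

Mallows, C.L. (1973). Some comments on $C_p$. *Technometrics* **15**, 661–675.

Pinsker, M.S. (1980). Optimal filtration of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16**, 120–133.

Pisier, G. (1983). Some applications of the metric entropy condition to harmonic analysis. *Lect. Notes Math.* **995**, 123–154. Springer, Berlin.

Pollard, D. (1990). *Empirical Processes: Theory and Applications.* IMS, Hayward.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press, Cambridge.
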